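# A Square Root Law for Interval Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probability intervals widen as an influence diagram is transformed, and conditioning can widen even the exact intervals. We determine how much widening is unavoidable when there is no limit on the size of the diagram or the amount of evidence. Consider a hidden Markov diagram with $k$ hidden states, whose input intervals have width at most $\varepsilon$ and whose transition probabilities are at least $\eta$. We prove that the sharp interval for the next observation has average width at most $\sqrt{\varepsilon}\,(\log 1/\eta)^{O(k)}$, for fixed state spaces and in the limit of long horizons. Guarantees based on mixing depend instead on a power of $1/\eta$. Examples show that neither the square root nor the order $k$ of the exponent can be improved. Valid intervals with the same guarantee can be computed at a cost per observation which does not grow with the horizon. We also prove a square root law for all diagrams of bounded treewidth and degree with positive lower bounds, observed in any order.

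## 1 Introduction

A reasoner who replaces probabilities by intervals hopes that narrow inputs will lead to narrow conclusions. In a large diagram this is far from clear. If each of $n$ tables is uncertain by $\varepsilon$ and $n\varepsilon$ is large, the admitted joint distributions can be almost mutually singular. Each observation is then a further opportunity for one of them to tilt the posterior.

Fertig and Breese [9] gave rules for node removal and arc reversal with lower bounds on probabilities. They identified degradation under successive transformations as the main difficulty and left its characterization open. Their approach has since been extended to two-sided intervals [3]. Some of the loss comes from approximating after each step, but conditioning can also dilate exact intervals [13]. Limit theorems are known for imprecise Markov chains without evidence [7]. With evidence, predictions in a hidden Markov diagram can be computed exactly [6,12], though this does not say whether the answer is informative. One can instead penalize distributions of low likelihood [5], at the price of no longer covering every admitted distribution.

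Two established methods give guarantees independent of the horizon. The first uses the forgetting of the filter [1,4,8,11] (see [16] for a qualitative result on time averages). It controls the hidden state as well as predictions. However, its worst-case bounds multiply $\varepsilon$ by a negative power of the smallest transition probability $\eta$. They say nothing when some transitions are much rarer than the imprecision. The second method uses martingales and relative entropy [2,15]. Sharan, Kakade, Liang and Valiant [14] used it to show that a short memory predicts a point-valued hidden Markov model well on average, with no mixing assumption. This method compares two distributions fixed in advance. The endpoint of an interval is attained by a distribution chosen after the data are seen, and chosen afresh for every query.

In this paper we bound the intervals themselves. For hidden Markov diagrams, Theorem 1 shows that their mean square width is of order $\varepsilon$ at long horizons, with a constant polylogarithmic in $1/\eta$. The proof rests on a geometric bound on how often approximate orbits of a sequence of contractions can collapse. Theorem 2 gives a corresponding law for diagrams of bounded treewidth. Theorems 3 and 4 supply lower bounds. In particular, for fixed $k\ge3$ and small $\eta$, the largest imprecision which can be tolerated at every horizon is $(\log 1/\eta)^{-\Theta(k)}$.

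## 2 Probabilistic Inference with Sharp Bounds

We use the model of [9], with finite state spaces. For each node and each configuration of its predecessors there is a *row* of lower bounds $b(x)\ge0$ with sum at most one. The *range* of the row is $1-\sum_x b(x)$. A joint distribution is *admissible* if it is obtained by choosing, separately for each row, a distribution $p\ge b$. Sets of distributions have ranges in the same sense.

**Definition 1 (Range)** *The range of a nonempty set $\mathcal S$ of distributions on a finite space is*
$$R(\mathcal S)=1-\sum_x\inf_{p\in\mathcal S}p(x).$$

Two members of $\mathcal S$ differ by at most $R(\mathcal S)$ on any event. Also, for every distribution $q$,
$$R(\mathcal S)=\sum_x\sup_{p\in\mathcal S}\bigl(q(x)-p(x)\bigr)\le\sum_x\sup_{p\in\mathcal S}|p(x)-q(x)|.\tag{1}$$

Suppose that nodes $X_1,X_2,\ldots$ are observed in turn, and write $h_t=(x_1,\ldots,x_{t-1})$.

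**Definition 2 (Sharp Range)** *The sharp range $R_t$ is the range of the set of distributions $P(X_t\mid h_t)$, where $P$ is admissible and $P(h_t)>0$.*

Removals and reversals turn the original diagram into one on $X_1,X_2,\ldots$ in that order. The best valid lower bounds for this new diagram have the ranges $R_t$. Thus $R_t$ measures the degradation which no procedure can avoid.

We average over data drawn from an arbitrary admissible distribution $P^*$, with expectation $E^*$. Throughout, $\log$ has base 2 and $\|\cdot\|$ is the $\ell_1$ norm.

## 3 Sequential Diagrams

**Definition 3 (Sequential Diagram)** *A sequential diagram with parameters $(k,\ell,\varepsilon,\eta)$ has nodes $Y_1,X_1,\ldots,Y_n,X_n$. Each hidden node $Y_t$ has $k\ge2$ states, and each observed node $X_t$ has $\ell$ states. The arcs are $Y_t\to X_t$ and $Y_t\to Y_{t+1}$, together with any arcs from observed nodes to later nodes. Every row has range at most $\varepsilon$, and every lower bound at a hidden node is at least $\eta>0$.*

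The tables may vary with $t$, and those of the observed nodes may contain zeros. We put $L=\lceil\log(1/\eta)\rceil$, so that $L\ge\log k$.

Our guarantee holds even for bounds which discard old evidence. For $s\le t$, give $Y_s$ any distribution whose entries are at least $\eta$. Choose admissible rows for the later nodes, and condition on $x_s,\ldots,x_{t-1}$ whenever they have positive probability. Earlier observations serve only to select the tables. Let $R_{s,t}$ be the range of the resulting set of distributions for $X_t$.

Given the preceding observations, the distribution of a hidden node is a mixture of admissible rows, so its entries are at least $\eta$. Starting later therefore enlarges the set:
$$R_t\le R_{s,t}\le R_{s',t}\qquad(s\le s'\le t).\tag{2}$$

**Definition 4 (Lagged Range)** *The range with lag $m$ is $R_t^{[m]}=R_{\max(1,t-m),\,t}$.*

**Theorem 1 (Square Root Law)** *There is an absolute constant $c$ with the following property. For every sequential diagram, every admissible $P^*$ and every $1\le m\le n$,*
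$$\frac1n\sum_{t=1}^nE^*\bigl[R_t^2\bigr]\le\frac1n\sum_{t=1}^nE^*\Bigl[\bigl(R_t^{[m]}\bigr)^2\Bigr]\le A\Bigl(\ell\varepsilon+\frac1m\Bigr),\tag{3}$$
*where*
$$A=\min\Bigl\{(kL)^{ck},\ 2^{c\sqrt{L\log k}}\Bigr\}.$$

By the Cauchy–Schwarz inequality, the mean sharp range is at most $\sqrt{A(\ell\varepsilon+1/n)}$. For fixed $k$ and $\ell$ and long horizons, this tends to zero with $\varepsilon$ even if $\eta=\exp(-\varepsilon^{-1/(2ck)})$. The second expression for $A$ is at most $k^{O(1/a)}\eta^{-a}$ for every $0<a\le1$, so the dependence on $k$ can also be made polynomial.

The theorem is proved in the next section. Bounds on $R_t$ carry over to decisions, and to hidden states which the observations can distinguish.

**Corollary 1 (Decisions and Hidden States)** *Let $\bar R=\sqrt{A(\ell\varepsilon+1/n)}$.*

1. *Suppose that before each observation we choose one of finitely many actions, with utilities $u_t(\cdot,X_t)\in[0,1]$. Suppose that no other action is strictly better than the chosen one under all admissible distributions. Then the average expected loss, relative to optimal decisions under $P^*$, is at most $2\bar R$.*
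2. *Suppose that each $k\times\ell$ matrix $B=(b(x\mid y))$ has a right inverse whose entries have total absolute value at most $\kappa$. Then the mean range of the sharp bounds on $Y_t$ given $h_t$ is at most $\kappa(\bar R+\varepsilon)$.*

**Proof:** For part 1, some admissible $P$ rates the chosen action at least as highly as the best action under $P^*$. Passing from $P$ to $P^*$ changes each conditional expected utility by at most $R_t$.

For part 2, let $\pi$ be the distribution of $Y_t$ given $h_t$ under $P$. Then $0\le P(x\mid h_t)-(\pi B)(x)\le\varepsilon$, so each coordinate of $\pi B$ varies by at most $R_t+\varepsilon$ as $P$ varies. Multiply by the right inverse and apply Equation 1. $\square$

## 4 Collapses

Over a window much shorter than $1/\varepsilon$, the freedom in the tables adds little mass to an unnormalized posterior. That mass can nevertheless come to dominate if the evidence nearly refutes the rest of the posterior. We call such an event a collapse. Between collapses an entropy argument controls the range, so the main task is to count them.

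**Definition 5 (Collapsing Chain)** *Let $V_0,\ldots,V_F$ be real normed spaces of dimension $k$, with norms written $|\cdot|$. For $a\le b$ let $G_{ab}:V_a\to V_b$ be linear maps of norm at most one, with $G_{aa}=I$ and $G_{bc}G_{ab}=G_{ac}$. A sequence $v_0,v_1,\ldots$ with $v_a\in V_a$ is a **$\delta$-orbit** if*
$$|v_b-G_{ab}v_a|\le\delta|v_a|\quad\text{for all }a\le b.$$
*The chain is **$(\delta,T)$-collapsing** if for each $i=1,\ldots,F$ there is a $\delta$-orbit $v_0,\ldots,v_{i-1}$ with all norms in $[1,2^T]$ and*
$$|G_{i-1,i}v_{i-1}|\le\delta|v_{i-1}|.$$
*This orbit is called the **witness** for step $i$.*

Different steps may have different witnesses, just as different queries have different extremal distributions.

**Lemma 1 (Counting Collapses)** *Consider a $(\delta,T)$-collapsing chain with $F$ steps, where $k\ge1$ and $T\ge0$.*

1. *If $\delta\le10^{-k}/3$, then $F+1\le(T+4k)^k$.*
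2. *If $D\ge16k^2$ and $\delta\le D^{-2}$, then $F<(4k)^{2+T/\log D}$.*

**Proof:** *Part 1.* We use induction on the dimension. In dimension zero there are no witnesses, so $F+1=1$.

Let $k\ge1$. Split $0,\ldots,F$ from left to right into maximal runs $[s,u]$ for which $G_{su}$ has norm at least $1/4$. From the start of one run to the start of the next, the norm of a $\delta$-orbit is multiplied by at most $1/4+\delta\le1/2$. The witness for step $F$ is defined at the start of every run except possibly the last. Hence there are at most $T+2$ runs.

Fix a run $[s,u]$. Choose a unit vector $z_s$ with $|G_{su}z_s|\ge1/4$, and put $z_a=G_{sa}z_s$. Then $1/4\le|z_a|\le1$ throughout the run. The maps induce contractions between the quotient spaces $V_a/\mathbb Rz_a$, which have dimension $k-1$.

Let $v$ be the witness for a step $i$ with $s<i\le u$, and let $s\le a<i$. Then
$$|G_{ai}v_a|\le\delta|v_{i-1}|+\delta|v_a|\le3\delta|v_a|.$$
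Write $v_a=\lambda z_a+r$, where $|r|$ is the quotient norm of $v_a$. Applying $G_{ai}$ gives $|\lambda|/4\le3\delta|v_a|+|r|$. Therefore
$$|v_a|\le|\lambda|+|r|\le12\delta|v_a|+5|r|.$$
Since $\delta\le1/30$, we obtain $|v_a|\le10|r|$.

The images of $10v_s,\ldots,10v_{i-1}$ are thus a witness in the quotient, with parameters $(10\delta,T+4)$. By induction the run has at most $(T+4k)^{k-1}$ indices. Multiplying by $T+2$ proves part 1.

*Part 2.* Extend the witness for step $i$ by $v_i=G_{i-1,i}v_{i-1}$. It remains a $\delta$-orbit. Call $[a,b]$ a *$j$-descent* if some extended witness has $|v_a|\ge D^j$ and $|v_b|\le D^{j-1}$. Let $N_j$ be the largest number of $j$-descents with disjoint interiors, and put $J=\lfloor T/\log D\rfloor$. Every step is a $j$-descent for some $0\le j\le J$, and $N_{J+1}=0$.

We claim that any $4k$ successive $j$-descents $[a_1,b_1],\ldots,[a_{4k},b_{4k}]$ with disjoint interiors have a $(j+1)$-descent within their span. Suppose not, and put $s=a_1=b_0$. The witness $v^r$ of the $r$th descent then has $|v_s^r|<D^{j+1}$. The vector $u_r=v_s^r/D^{j-1}$ consequently satisfies
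$$|u_r|\le D^2,\qquad|G_{sa_r}u_r|\ge D-1,\qquad|G_{sb_r}u_r|\le2.$$
Define symmetric convex bodies
$$K_r=\{u\in V_s:\ |u|\le D^2,\ |G_{sb_r}u|\le2\}.$$
They increase with $r$, and $u_r\in K_r$. Since $b_{r-1}\le a_r$, the gauge of $u_r$ with respect to $K_{r-1}$ is at least $(D-1)/2$.

We now use a standard volume estimate. If $u$ has gauge $g$ with respect to a symmetric convex body $K$, then
$$\operatorname{vol}\operatorname{conv}(K,\pm u)\ge(g/k)\operatorname{vol}K.$$
To see this, take Euclidean coordinates in which $u$ has unit length, and let $K'$ be the projection of $K$ along $u$. The chords of $K$ parallel to $u$ have length at most $2/g$, so $\operatorname{vol}K\le(2/g)\operatorname{vol}K'$. The chord length of the convex hull is a concave function on $K'$, and is at least 2 at the origin. The hull therefore has volume at least $(2/k)\operatorname{vol}K'$.

Each passage from $K_{r-1}$ to $K_r$ thus multiplies the volume by at least $(D-1)/(2k)\ge\sqrt D$. After $4k$ passages the factor is at least $D^{2k}$. But $K_0$ is the ball of radius 2, and $K_{4k}$ lies in the ball of radius $D^2$. This contradiction proves the claim.

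It follows that $N_j+1\le4k(N_{j+1}+1)$. Hence $F\le\sum_{j=0}^JN_j<(4k)^{J+2}$. $\square$

We fix $\delta\le1$ and an integer $F\ge1$ such that
$$\text{no chain of dimension $k$ with $F$ steps is }\bigl(\delta,\ L+\log(16kF)\bigr)\text{-collapsing}.\tag{4}$$
Lemma 1 provides two choices. In both, write $T=L+\log(16kF)$.

The first is $\delta=10^{-k}/3$ and $F=(10k^2L)^k$. Since $\log(10k^2L)\le2k+L+1$, we have $T+4k\le10k^2L$, and part 1 applies.

For the second put $g=\log(4k)$, and take
$$\log D=2g+\sqrt{gL},\qquad\delta=D^{-2},\qquad\log F=\bigl\lceil6g+2\sqrt{gL}\bigr\rceil.$$
Part 2 applies, because
$$g\Bigl(2+\frac T{\log D}\Bigr)\le2g+\sqrt{gL}+\frac{2+g+\log F}2\le\log F.$$

With either choice, set
$$C=4kF,\qquad\gamma=\frac{\delta}{4C^2}.$$
We will prove Equation 3 with the constant $100k^3L/\gamma^3$. This is $(kL)^{O(k)}$ for the first choice. Since $L\ge\log k$, it is $2^{O(\sqrt{L\log k})}$ for the second.

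The *nominal* version of a row is $b/\sum_xb(x)$. It is admissible, and every admissible row is at least $1-\varepsilon$ times it.

**Lemma 2 (One Window)** *Suppose that $12k\ell\varepsilon m\le\gamma$. Fix $s$ and $h_s$. Let $Q$ give $Y_s$ a distribution with entries at least $\eta$ and use nominal rows thereafter. Then*
$$E_Q\sum_{t=s}^{\min(n,s+m-1)}R_{s,t}^2\le\frac{2kL}{\gamma^2}.$$

**Proof:** All times below lie in this window. Martingales and stopping times refer to the histories $h_t$ under $Q$. A first time which does not exist is taken to be infinite.

*Likelihood ratios.* Let $q_t=Q(x_t\mid h_t)$. Let $N_t(y,y')$ be the nominal probability of $X_t=x_t$ and $Y_{t+1}=y'$, given $Y_t=y$. Put
$$G_{a,t}=\frac{N_a}{q_a}\cdots\frac{N_{t-1}}{q_{t-1}},$$
acting on row vectors. By Bayes' rule, row $y$ of this matrix has sum
$$Z_t^{a,y}=\frac{Q(Y_a=y\mid h_t)}{Q(Y_a=y\mid h_a)}.$$
For $t\ge a$ this is a martingale which starts at 1 and stays in $[0,1/\eta]$. Define
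$$d_t^{a,y}(x)=Z_t^{a,y}\bigl(Q(x\mid h_t,Y_a=y)-Q(x\mid h_t)\bigr),\qquad I_t^{a,y}=\frac{\|d_t^{a,y}\|^2}{Z_t^{a,y}},$$
with both equal to zero when $Z_t^{a,y}=0$.

The expected increment of $Z\ln Z$ at time $t$ is $Z_t^{a,y}$ times the relative entropy between the two predictions in this display. By Pinsker's inequality it is at least $I_t^{a,y}/2$. Summing the increments, as in the usual entropy argument [14,15], gives
$$E_Q\Bigl[\sum_{t\ge a}I_t^{a,y}\Bigm|h_a\Bigr]\le2\ln(1/\eta)\le2L.\tag{5}$$

*Candidates.* A *candidate* is a choice of a distribution $p\ge\eta$ for $Y_s$ and of admissible rows thereafter. Let $M_t$ be its counterpart of $N_t$, and put
$$v_t=p\,\frac{M_s}{q_s}\cdots\frac{M_{t-1}}{q_{t-1}}.$$
The vector $p$ is at least $\eta$ times the initial distribution of $Q$, and $M_t\ge(1-\varepsilon)^2N_t$. Hence
$$\|v_t\|\ge\eta(1-\varepsilon)^{2m}\ge\eta/2.\tag{6}$$
Each row of $M_u-N_u$ has norm at most $3\varepsilon$. With $\omega_u=3\varepsilon/q_u$ we therefore have
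$$v_t=v_aG_{a,t}+\sum_{a\le u<t}e_uG_{u+1,t},\qquad\|e_u\|\le\omega_u\|v_u\|.\tag{7}$$

The error terms of all candidates are controlled by the single process
$$W_t=\sum_{s\le u<t}\omega_u\sum_yZ_t^{u+1,y}.$$
It is a nonnegative submartingale. Since $E_Q[\omega_u\mid h_u]\le3\ell\varepsilon$,
$$E_QW_t\le k\sum_uE_Q\omega_u\le\gamma/4.\tag{8}$$

*Stopping times.* Put $t_0=s$. Given $a=t_{i-1}$, let $t_i$ be the first $t>a$ at which some candidate satisfies
$$\|v_aG_{a,t}\|\le4C\gamma\|v_a\|.$$
Let $\tau$ be the first $t$ at which either $W_t>\gamma$, or $Z_t^{t_i,y}>C$ for some $y$ and some $i<F$ with $t_i\le t$. Doob's maximal inequality gives
$$Q(\tau<\infty)\le\frac14+\frac{kF}C=\frac12.\tag{9}$$

If $i<F$ and $a=t_i\le t<\tau$, then $G_{a,t}$ has operator norm at most $C$. Induction on $t$ in Equation 7 shows that every candidate satisfies
$$\|v_t\|\le2C\|v_a\|,\qquad\|v_t-v_aG_{a,t}\|\le2C\gamma\|v_a\|.\tag{10}$$

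*There are fewer than $F$ collapses before $\tau$.* Suppose that $t_F<\tau$. For $0\le i\le F$ give $\mathbb R^k$ the norm
$$|v|_i=\frac2\eta\max_{i\le j\le F}\|vG_{t_i,t_j}\|.$$
It lies between $(2/\eta)\|v\|$ and $(2C/\eta)\|v\|$. The maps $G_{t_i,t_j}$ are contractions for these norms.

By Equation 10, a candidate sampled at the times $t_i$ is a $\delta$-orbit, since $2C^2\gamma\le\delta$. Its norms are at least 1 by Equation 6, and at most $(1+\delta)|v_s|_0\le4C/\eta\le16kF\,2^L$. The candidate which defines $t_i$ is a witness for step $i$, since $4C^2\gamma=\delta$. This contradicts Equation 4.

*The range between collapses.* Each $t<\tau$ now lies in $[t_i,t_{i+1})$ for some $i<F$. Put $a=t_i$. The definition of $t_{i+1}$ and Equation 10 give
$$\|v_t\|\ge2C\gamma\|v_a\|$$
for every candidate.

Let $\nu^x$ be the column vector of nominal probabilities of $X_t=x$ given $Y_t$. The probability which a candidate assigns to $x$ is within $\varepsilon$ of $v_t\nu^x/\|v_t\|$. Moreover, for any $a'\le t$, entry $y$ of the vector
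$$G_{a',t}\bigl(\nu^x-Q(x\mid h_t)\mathbf 1\bigr)$$
is $d_t^{a',y}(x)$. By Equations 7 and 10, the candidate's probability of $x$ therefore differs from $Q(x\mid h_t)$ by at most
$$\varepsilon+\frac1{2C\gamma}\sum_y|d_t^{a,y}(x)|+\frac1\gamma\sum_{s\le u<t}\omega_u\sum_y|d_t^{u+1,y}(x)|.$$

This expression does not depend on the candidate. By Equation 1, its sum over $x$ bounds $R_{s,t}$. Apply the Cauchy–Schwarz inequality, using $\sum_yZ_t^{a,y}\le kC$ and $W_t\le\gamma$, to obtain
$$R_{s,t}^2\le3\ell^2\varepsilon^2+\frac{3k}{4C\gamma^2}\sum_yI_t^{a,y}+\frac3\gamma\sum_{s\le u<t}\omega_u\sum_yI_t^{u+1,y}.$$
Now sum over $t<\tau$. Equation 5 applies at each stopping time $t_i$. It also applies at each time $u+1$, when $\omega_u$ is already known. Together with Equation 8 this gives
$$E_Q\sum_{t<\tau}R_{s,t}^2\le1+\frac{3k}{4C\gamma^2}\cdot2kFL+\frac{3L}2\le\frac{kL}{\gamma^2}.\tag{11}$$

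*Restarting at $\tau$.* Let $S\le m$ be the supremum of the expectation in the lemma over all $s$, $h_s$ and permitted initial distributions. For $t\ge\tau$ we have $R_{s,t}\le R_{\tau,t}$ by Equation 2. Given $h_\tau$, the process continues with nominal rows from a distribution of $Y_\tau$ whose entries are at least $\eta$. Equations 9 and 11 yield $S\le kL/\gamma^2+S/2$, which proves the lemma. $\square$

**Proof of Theorem 1:** The first inequality is Equation 2. If $12k\ell\varepsilon>\gamma$, the second follows because ranges are at most one. Otherwise let $m'\le m$ be the largest integer with $12k\ell\varepsilon m'\le\gamma$. Then
$$\frac1{m'}\le\frac1m+\frac{24k\ell\varepsilon}\gamma.$$

Each row of $P^*$ is a mixture of the nominal row and a residual distribution, the latter having weight at most $\varepsilon$. Generate the process in this way. Call step $t$ *clean* if no residual is used at $X_t$ or $Y_{t+1}$. Call $s$ a *restart* if $s\equiv1\pmod{m'}$, or if step $s-1$ is not clean. The expected number of restarts is at most $2n(1/m'+\varepsilon)$.

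Let $s$ be the last restart at or before $t$. Then $t-s<m'$, the steps $s,\ldots,t-1$ are clean, and $R_t^{[m]}\le R_{s,t}$.

Fix $s$ and condition on everything generated up to and including $Y_s=y$. This determines whether $s$ is a restart. The probability that steps $s,\ldots,t-1$ are clean and produce given observations is at most the nominal probability of those observations starting from $y$. That in turn is at most $k$ times their nominal probability starting from the uniform distribution. By Lemma 2, each restart contributes at most $2k^2L/\gamma^2$ in expectation. Hence
$$\frac1n\sum_tE^*\Bigl[\bigl(R_t^{[m]}\bigr)^2\Bigr]\le\frac{4k^2L}{\gamma^2}\Bigl(\frac1{m'}+\varepsilon\Bigr)\le\frac{100k^3L}{\gamma^3}\Bigl(\ell\varepsilon+\frac1m\Bigr).\qquad\square$$

## 5 Diagrams of Bounded Treewidth

In a branching diagram, positive lower bounds need not produce any forgetting. A deep tree of slightly noisy majority gates amplifies an arbitrarily small bias at its leaves, so its output can have a wide interval however small $\varepsilon$ is. We show that such nodes are rare. Recall that the *moral graph* joins two nodes when they lie in a common *family*, a family being a node together with its predecessors.

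**Theorem 2 (Bounded Treewidth)** *Consider a diagram with $n$ nodes, each with at most $k$ states, whose moral graph has treewidth at most $w$ and degree at most $\Delta$. Suppose that all lower bounds are at least $\eta>0$ and all ranges are at most $\varepsilon$. Let distinct nodes $X_1,X_2,\ldots$ be observed, each chosen as an arbitrary function of the earlier observations. Then for every admissible $P^*$,*
$$E^*\sum_tR_t^2\le A'\varepsilon n,$$
*where $A'$ depends only on $k$, $w$, $\Delta$ and $\eta$.*

**Proof:** Put $\beta=(\Delta+1)k^{\Delta+1}\varepsilon/\eta$. We may assume $0<\beta\le1/2$, since the other cases are immediate. Let $m=\lfloor1/(2\beta)\rfloor$.

*Cutting the graph.* We use the standard closure of a set of bags under lowest common ancestors [10]. Root a tree decomposition of width at most $w$, and assign each node to the highest bag containing it. Working upward, mark a bag if more than $m$ nodes are assigned within its subtree but outside the subtrees of marked descendants. At most $n/m$ bags are marked. Also mark their lowest common ancestors, which at most doubles the number.

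Let $S$ be the union of the marked bags, so that $|S|\le2(w+1)n/m$. Let $U$ be a component of the moral graph with $S$ deleted. The bags meeting $U$ form an unmarked subtree. Its top bag was not marked, so $|U|\le m$. Each component of unmarked bags adjoins at most two marked bags, so $U$ has at most $2(w+1)$ neighbors.

The nodes of $S$ contribute at most $|S|=O(\varepsilon n)$ to the sum. At most $\Delta|S|$ components have a neighbor. It suffices to show that each of these contributes $O(1)$, and that each component without a neighbor contributes $O(\varepsilon|U|)$.

*One component.* Write $z$ for a configuration of $U$, and $y$ for a configuration of its neighbors. Given all nodes outside $U$, an admissible $P$ has conditional distribution $P(z\mid y)\propto f_P(z,y)$. Here $f_P$ is the product of the tables $p_v$ whose families meet $U$. There are at most $(\Delta+1)|U|$ of these.

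If $X_t\in U$, then $P(X_t\mid h_t)$ is a mixture over $y$ of the distributions $P(X_t\mid h_t^U,y)$, where $h_t^U$ is the evidence inside $U$. Thus $R_t$ is at most the range of these distributions over all $P$ and $y$.

Condition on the true values outside $U$. Let $y^*$ be the values of the neighbors, and put $Q=P^*(\cdot\mid y^*)$. The density of $P(\cdot\mid y)$ with respect to $Q$ is proportional to
$$\rho(z)=\phi_y(z)\prod_v\bigl(1+\xi_v(z)\bigr),\qquad\phi_y(z)=\frac{f_{P^*}(z,y)}{f_{P^*}(z,y^*)},\qquad\xi_v=\frac{p_v}{p_v^*}-1.$$
We have $|\xi_v|\le\varepsilon/\eta$. Each neighbor lies in at most $\Delta+1$ families, so $1/\Lambda\le\phi_y\le\Lambda$ with $\Lambda=\eta^{-2(w+1)(\Delta+1)}$. Put $\theta=\beta|U|\le1/2$. Then $\rho\ge1/(2\Lambda)$.

Each $\xi_v$ is a combination of at most $k^{\Delta+1}$ indicators of family configurations, with coefficients of absolute value at most $\varepsilon/\eta$. Expanding the product gives
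$$\rho=\sum_ac_ag_{y,a},\qquad|c_a|\le\lambda_a,\qquad\sum_a\lambda_a\le e^\theta\le1+2\theta.$$
Here $g_{y,a}\in[0,\Lambda]$ is $\phi_y$ times a product of indicators. Neither $g_{y,a}$ nor $\lambda_a$ depends on $P$, and the empty product has $\lambda_a=1$.

By Bayes' rule,
$$P(x\mid h_t^U,y)-Q(x\mid h_t)=Q(x\mid h_t)\,\frac{E_Q[\rho\mid h_t,x]-E_Q[\rho\mid h_t]}{E_Q[\rho\mid h_t]}.$$
Let $M_t^{y,a}=E_Q[g_{y,a}\mid h_t]$. When $X_t\in U$, Equation 1 gives
$$R_t\le2\Lambda\sum_{y,a}\lambda_a\,E_Q\bigl[\,|M_{t+1}^{y,a}-M_t^{y,a}|\bigm|h_t\bigr].$$
The expected sum of squared increments of each martingale is at most the variance of $g_{y,a}$, which is at most $\Lambda^2/4$. Minkowski's inequality now yields
$$\Bigl(E_Q\sum_{t:X_t\in U}R_t^2\Bigr)^{1/2}\le2k^{2(w+1)}\Lambda^2.$$

If $U$ has no neighbor, we may take $\Lambda=1$, and the empty product has variance zero. The bound then becomes $2\theta$, whose square is at most $2\theta=O(\varepsilon|U|)$. Averaging over the values outside $U$ completes the proof. $\square$

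Here $A'$ is polynomial in $1/\eta$. The much milder dependence in Theorem 1 uses the sequential structure through Lemma 1.

## 6 Examples

The examples in this section are sequential diagrams with binary observations. Each repeats a block whose first hidden node is independent of the past, so it suffices to examine one block. We take $n$ to be a multiple of the block length. The *spare mass* of a row is the part not assigned by its lower bounds, and the *mean range* is $n^{-1}\sum_tE^*R_t$.

**Theorem 3 (Necessity of the Square Root)** *For $0<\varepsilon\le1/10$ there are arbitrarily long sequential diagrams with $k=\ell=2$ and $\eta=\varepsilon$ whose mean range, under some admissible distribution, is at least $\sqrt\varepsilon/200$.*

**Proof:** Let $N=\lceil1/\varepsilon\rceil$ and $\sigma=\sqrt\varepsilon/40$. A block has $2N$ hidden nodes with states $\pm1$. The first is uniform, and the others have
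$$b(y\mid y)=1-2\varepsilon,\qquad b(-y\mid y)=\varepsilon.$$
The observations are point-valued, with $p(X=1\mid y)=1/2+\sigma y$.

Let $P_\pm$ place all spare mass on $\pm1$. After $j$ transitions the hidden state has mean $\pm(1-(1-3\varepsilon)^j)/3$. In the second half of the block, therefore,
$$P_+(X_t=1)-P_-(X_t=1)\ge0.6\,\sigma.$$

Given any two hidden paths, the laws of the observations in the block have relative entropy at most $2N\cdot9\sigma^2$. By Pinsker's inequality and convexity, their laws under $P_+$ and $P_-$ are within total variation distance $3\sigma\sqrt N<0.1$.

The functions $f_\pm=P_\pm(X_t=1\mid h_t)$ depend only on the current block and take values in an interval of length $2\sigma$. Hence, in the second half of the block,
$$E_+R_t\ge E_+f_+-E_+f_-\ge E_+f_+-E_-f_--0.2\,\sigma\ge0.4\,\sigma.$$
The mean range under $P_+$ is at least $0.2\,\sigma$. $\square$

The next example produces many collapses in a single window.

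**Theorem 4 (Necessity of the Logarithmic Power)** *Let $k\ge3$, $r\ge1$, $0<\varepsilon\le1/20$ and $0<\eta\le\varepsilon^{r+1}/(50k)$. There are arbitrarily long sequential diagrams with parameters $(k,2,\varepsilon,\eta)$ whose mean range, under some admissible distribution, is at least*
$$\frac1{16}\min\Bigl\{1,\ \varepsilon\binom{k-2+r}{r}\Bigr\}.$$

**Proof:** Put $d=k-2$. Define words over $\{1,\ldots,d\}$ by the concatenation
$$w(d,r)=w(d-1,r)\;\,d\;\,w(d,r-1),$$
the word being empty if $d=0$ or $r=0$. Its length is $\binom{d+r}r-1$.

Place a token on one of the positions $1,\ldots,d$ and read the word. Whenever the token's position is read, it makes a *move* to any position, possibly the same one. We claim that for each occurrence of a letter there is a play which has the token on that position when it is read, after at most $r-1$ moves. For the first part of the word this holds by induction. For the middle letter, start at $d$. For the last part, start at $d$, move once at the middle letter, and use induction.

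The hidden states are $1,\ldots,d$, a safe state $o$, and an alarm state $z$. The observation is 1 in state $z$ and 0 otherwise. Each hidden row gives a *floor* of $\eta$ to every state and puts the remaining mass on a default successor. In a *loose* row, $\varepsilon$ of that remaining mass is left spare. Unless stated otherwise, a row is not loose and its default is to stay.

Let $N=\lceil1/\varepsilon\rceil$ and $H=\min\{N,\binom{d+r}r-1\}$. A block consists of:

1. a first node whose default is state 1, whatever its predecessor;
2. $N$ waiting transitions, in which the row of state 1 is loose;
3. a flush of state 1, followed by a flush for each of the first $H$ letters of $w(d,r)$.

In a *flush* of $j$, the row of state $j$ is loose and has default $z$. The block has length at most $2N+2\le2.2/\varepsilon$. The probability that floor mass is used anywhere in it is less than $\varepsilon^r/20$.

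Let $P^*$ send all spare mass to $o$. With probability at least $1-1/e-1/400>0.6$, no floor mass is used and the chain reaches $o$ while waiting. All observations in the block are then 0.

Let $Y_t$ be produced by one of the last $H$ flushes, and let $h$ be the event that the earlier observations in the block are 0. We have shown that
$$P^*(h)\ge0.6,\qquad P^*(X_t=1\mid h)\le0.4.$$

Let $P$ keep the spare mass at state 1 while waiting. Thereafter it uses the spare mass to place and move the token, following the play for the flush which produces $Y_t$. At that flush it sends the spare mass to $z$. This path takes at most $r$ transitions of probability $\varepsilon$, and all its other transitions have probability at least $1-k\eta$. Thus $P(h,X_t=1)\ge0.99\,\varepsilon^r$. Every other path consistent with $h$ uses floor mass, so $P(h,X_t=0)\le\varepsilon^r/20$. Hence $P(X_t=1\mid h)\ge0.9$.

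It follows that $R_t\ge1/2$ on $h$, and $E^*R_t\ge0.3$ at each of these $H$ times. The mean range is at least $0.3H\varepsilon/2.2\ge\varepsilon H/8$. The stated bound follows because $\binom{d+r}r\ge2$. $\square$

In particular, the positivity of $\eta$ cannot be dropped, even with three hidden states.

This example also separates intervals from comparisons of fixed distributions. Two admissible versions of a hidden row have relative entropy at most $\varepsilon+\varepsilon\ln(1/\eta)$. The predictions of any two fixed admissible distributions in the example therefore differ in mean square by $O(\varepsilon L)$. The intervals require a power of $L$ which grows with $k$.

Let $\varepsilon^*(k,\eta)$ be the supremum of those $\varepsilon$ for which every sufficiently long diagram with parameters $(k,2,\varepsilon,\eta)$ has mean range at most $1/20$ under every admissible distribution. Each of the two expressions in Theorem 1 determines this threshold in its own regime.

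**Corollary 2 (Tolerable Imprecision)** *Let $k\ge3$, and let $L$ exceed a suitable absolute constant. Then, with absolute implied constants,*
$$\log\frac1{\varepsilon^*(k,\eta)}=\begin{cases}\Theta(k\log L)&\text{if }L\ge k^3,\\[2pt]\Theta\bigl(\sqrt{L\log k}\bigr)&\text{if }3\log k\le L\le k^{3/2}.\end{cases}$$

**Proof:** Theorem 1 gives $\varepsilon^*\ge1/(1000A)$, which proves both upper estimates.

For the lower estimates let $\lambda=(k\log L)/12$ in the first case and $\lambda=\sqrt{L\log k}/8$ in the second. Put $\varepsilon=2^{-\lambda}$ and $r=\lfloor L/(4\lambda)\rfloor$. For large $L$ we have $\varepsilon\le1/20$, $r\ge1$ and $\varepsilon^{r+1}\ge2^{-L/2}\ge50k\eta$. By Theorem 4 it remains to check that $\binom{d+r}r\ge2^\lambda$, where $d=k-2\ge k/3$.

In the first case $r/d\ge L^{1/4}$, so
$$\binom{d+r}r\ge(r/d)^d\ge L^{k/12}=2^\lambda.$$
In the second case $\sqrt{L/\log k}\le r\le2k^{3/4}$ and $k$ is large, so
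$$\binom{d+r}r\ge(d/r)^r\ge k^{r/5}\ge2^\lambda.\qquad\square$$

## 7 Computational Characteristics

The guarantee of Theorem 1 is not achieved by the usual forward use of the transformations of [9], which keeps lower bounds on $Y_t$ given $h_t$. To see this, let $Y_t=(U_t,V_t)\in\{0,1\}\times\{\pm1\}$ and $X_t=U_t$. Let $Y_1$ be uniform, and for $\varepsilon\le1/10$ put
$$b(u',v'\mid u,v)=\varepsilon+\tfrac12(1-5\varepsilon)\,\mathbf 1[v'=v].$$
Every admissible row gives each value of $U$ probability at least $(1-\varepsilon)/2$. Thus $R_t\le R_t^{[1]}\le\varepsilon$ for $t\ge2$.

Now divide all spare mass evenly between the two states with $V=1$, or between the two with $V=-1$. In either case the observations are independent of the $V_t$. The two resulting probabilities of $V_t=1$ differ by $(1-(1-5\varepsilon)^{t-1})/5$. For $t\ge1+1/\varepsilon$, any valid lower bounds on $Y_t$ given $h_t$ therefore have range at least $0.19$. Since $\min_yb(x\mid y)=0$, node removal passes this whole range on to $X_t$, however small $\varepsilon$ may be.

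The lagged bounds of Theorem 1 are obtained by working backward and postponing normalization. The procedure is the known recursion for imprecise hidden Markov models [6,12], with Walley's generalized Bayes rule [17], restricted to a window. Let $s=\max(1,t-m)$. To test whether $\mu$ is a lower bound for the probability of $X_t=x$, put $g_t(y)=b(x\mid y)-\mu$. For $u=t-1,\ldots,s$ compute
$$\psi_u(y)=\sum_{y'}b(y'\mid y)\,g_{u+1}(y')+\Bigl(1-\sum_{y'}b(y'\mid y)\Bigr)\min_{y'}g_{u+1}(y'),$$
$$g_u(y)=\min\bigl\{b(x_u\mid y)\,\psi_u(y),\ \bar b(x_u\mid y)\,\psi_u(y)\bigr\}.$$
Here the tables are those of step $u$, and $\bar b$ is the lower bound plus the range of its row. The first line is the removal formula of [9].

Since rows are chosen separately, backward induction shows that
$$\eta\sum_yg_s(y)+(1-k\eta)\min_yg_s(y)$$
is the minimum of $P(x_s,\ldots,x_{t-1},x)-\mu P(x_s,\ldots,x_{t-1})$ over all the choices defining $R_{s,t}$. It is nonnegative exactly when $\mu$ is a lower bound for all of them.

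Each test takes $O(mk^2)$ arithmetic operations, and bisection on $\mu$ finds the bound. Only the tables and observations of the window are stored. A lag of order $1/(\ell\varepsilon)$ attains the mean range $O(\sqrt{A\ell\varepsilon})$, at a cost per observation independent of $n$. The bounds are valid for every history; only the guarantee on their width is an average.

## 8 Conclusions

Imprecision in the tables need not accumulate with the number of transformations or observations. In sequential diagrams, and in diagrams of bounded treewidth and degree, input ranges of size $\varepsilon$ lead to sharp predictive ranges whose average is $O(\sqrt\varepsilon)$. For sequential diagrams the constant is polylogarithmic in $1/\eta$, with an exponent of the best possible order, and the guarantee is attained with bounded memory. Any rule which selects undominated decisions is then nearly optimal on average.

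Our constants are large, and the exact coefficient of $k$ in the exponent remains to be found. The examples of Section 6 use tables which vary in time, so stationary tables may allow better bounds. We also do not know how far the assumption of bounded treewidth in Theorem 2 can be weakened.
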